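# Student Specialization from Hard Labels in Rectified Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-layer ReLU student that reproduces only the *class labels* of a two-layer teacher with $m$ hidden nodes. How far can over-realization move its nodes away from the teacher's? Consider a well-scaled teacher with linearly independent weights and a constant fraction of fan-out weights of each sign. We prove that every student with the teacher's decision regions, *of any width and with any weights*, has a node within $2^{-\Omega(m)}$ of each teacher node. The alignment is exact below width $2^{(1-o(1))m^2}$, a bound that comes from counting Boolean threshold functions. Both scales are sharp. Some student of width $2^{m^2+O(m)}$ has the same decision regions and shares no boundary with the teacher, and a wider one stays $2^{-O(m)}$ away from every teacher node. Mixed signs are necessary: for a teacher with positive fan-out weights, a student can match every label while staying a constant distance from every teacher node. Finally, under non-parametric conditions on the input, polynomially many labels force approximate specialization, for Gaussian examples up to width about $2^m$.

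## 1. Introduction

In the teacher-student setting, a fixed network labels the data and a second network learns from it. The student is *over-realized* if it has more hidden nodes than the teacher. It *specializes* if each teacher node is matched by one of its own. Tian (2020) proved specialization for ReLU students under the MSE loss when the gradient is small at every sample. The reason is that kinks on different hyperplanes cannot cancel, so a student that reproduces the teacher's output must reproduce its kinks.

The same paper observes specialization under the cross-entropy loss, which its theory does not cover. With one-hot labels the argument breaks down, because the student's output is pinned to the teacher's only on the decision boundary. On that surface, kinks from different hyperplanes *can* cancel, and every extra node gives the student another way to cancel them. So we ask:

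*How much over-realization does a student need to match every label without specializing, and how far from the teacher can it then get?*

For teachers with many fan-out weights of both signs, **it needs $2^{(1+o(1))m^2}$ nodes, and it can only get $2^{-\Theta(m)}$ away.**

Our results differ from earlier ones in three ways. **(1)** Specialization theorems for over-realized ReLU students use real-valued outputs (Tian, 2020; Zhou et al., 2021; Zhou & Ge, 2024). We use only signs. **(2)** Hard-label extraction assumes a known architecture (Chen et al., 2024; Carlini et al., 2024). We constrain every two-layer network that has the same labels. **(3)** We give matching constructions, so the width at which exact recovery fails is determined to leading order in the exponent.

## 2. Related Works

**Student specialization.** Statistical mechanics studies specialization as the input dimension tends to infinity (Saad & Solla, 1995; Goldt et al., 2019). This includes committee machines with binary labels (Aubin et al., 2018). At finite dimension, Tian (2020) is the closest work, and Yang et al. (2021) extend it to low-rank data. Zhou et al. (2021) and Zhou & Ge (2024) obtain bounds independent of student width for Gaussian regression, using positive fan-out weights and weight decay respectively. We put no sign or norm restriction on the student.

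**Identifiability and extraction.** The function computed by a ReLU network often determines its parameters within a given architecture (Phuong & Lampert, 2020; Grillo & Montúfar, 2026). Chen et al. (2024) and Carlini et al. (2024) recover parameters from label queries. The latter locate points where a node's boundary bends the decision boundary, and we use the same points. Braun et al. (2026) show empirically that a representation can be changed drastically while the training labels are preserved. To our knowledge, neither a width-independent specialization bound nor a sharp width threshold was known for hard labels.

**Tools.** Our cancelling families of nodes resemble the switching components of discrete tomography (Alpers & Larman, 2015). From that field we take the extreme-point argument, which goes back to Rényi (1952), and the construction by products of polynomials (Hajdu & Tijdeman, 2001). We use the density of random subset sums (Lueker, 1998), which Pensia et al. (2020) applied to pruning. Our spherical averaging is a form of the locality of Radon inversion in odd dimension. Ongie et al. (2020) relate the Radon transform to ReLU networks.

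## 3. Mathematical Framework

**Notation.** Inputs are $\mathbf x=[\tilde{\mathbf x};1]$ with $\tilde{\mathbf x}\in\mathbb R^d$, weights are $\mathbf w=[\tilde{\mathbf w};b]$, and $\sigma(u)=\max(u,0)$. The teacher and student logits are
$$f^*(\mathbf x)=v_0^*+\sum_{j=1}^m v_j^*\,\sigma(\mathbf w_j^{*\top}\mathbf x),\qquad f(\mathbf x)=v_0+\sum_{k=1}^n v_k\,\sigma(\mathbf w_k^\top\mathbf x),$$
with $\|\tilde{\mathbf w}_j^*\|=1$ and fan-out weights $v_j^*\ne0$ for $j\ge1$. Put $a_j=\operatorname{sign}v_j^*$ and $z_j=|v_j^*|\,\mathbf w_j^{*\top}\mathbf x$, so that $f^*=v_0^*+\sum_j a_j\sigma(z_j)$.

The norm of an affine function is the Euclidean norm of its coefficients, bias included. The *boundary* of a node is the zero set of its affine function. We write $c,C$ for positive absolute constants that may change from line to line.

**Definition 1 (Label-consistent).** A student is label-consistent on an open set $R_0$ if $f(\mathbf x)f^*(\mathbf x)>0$ at every $\mathbf x\in R_0$ with $f^*(\mathbf x)\neq0$.

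This holds exactly when scaling up the top layer sends the cross-entropy loss to zero at every such input. It replaces the zero-gradient condition of Tian (2020).

**Definition 2 (Misalignment).** For teacher node $j$, let
$$\Delta_j=\min_k\ \min_{\lambda\in\mathbb R}\ \|\lambda\mathbf w_k-\mathbf w_j^*\|.$$

Thus $\Delta_j=0$ means that some student node has the same boundary as $j$. If $\Delta_j\le\epsilon\le1/2$, then some student node, suitably normalized and oriented, makes an angle of sine at most $\epsilon$ with node $j$ and has bias error at most $2(1+|b_j^*|)\epsilon$.

Labels can reveal a node only through the decision boundary, so we need a visibility condition.

**Definition 3 (Junction).** Let $\mathbf x^\circ\in R_0$ satisfy $f^*(\mathbf x^\circ)=0$, and put
$$J=\{j:z_j(\mathbf x^\circ)=0\},\qquad z_0=v_0^*+\sum_{j:\,z_j(\mathbf x^\circ)>0}a_jz_j.$$
We call $\mathbf x^\circ$ a junction of the nodes $J$ if the gradients of $z_0$ and $(z_j)_{j\in J}$ are linearly independent.

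On a small neighborhood $U\subseteq R_0$ of a junction,
$$f^*=z_0+\sum_{j\in J}a_j\sigma(z_j).\tag{1}$$
For an affine subspace $\Lambda$, let $H_\Lambda$ be the sum of $\frac12v_k|\mathbf w_k^\top\mathbf x|$ over the student nodes whose boundaries contain $\Lambda$.

**Lemma 1 (Local Form).** *Let the student be label-consistent. Then $\operatorname{sign}f=\operatorname{sign}f^*$ on $U$, zeros included. Suppose $f^*$ vanishes on a nonempty relatively open set $V\subseteq\Lambda\cap U$. Then near some point of $V$ we have $f=H_\Lambda+\lambda$, where $\lambda$ is affine and vanishes on $\Lambda$.*

The affine term depends on the point chosen, but $H_\Lambda$ does not.

**Remark.** Theorems 2 and 3 are local and allow $m>d$. They hold for Leaky ReLU, which only changes the affine terms and rescales the fan-out weights. They also apply to any number of classes: take the difference of two logits, on a region where these are the teacher's two largest.

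## 4. Simple Example: Positive Fan-out Weights

Labels do not always force specialization, even for an orthonormal teacher.

**Theorem 1 (No Specialization for a Positive Teacher).** *Let $f^*=v_0^*+\sum_{j=1}^m\sigma(x_j)$ with $v_0^*\le-1$.*

*(a) Every finite dataset is classified correctly by a student with $2^m$ nodes and $\Delta_j\ge1/2$ for all $j$.*

*(b) Some student is label-consistent on $\mathbb R^d$ and has $\Delta_j\ge1/2$ for all $j$.*

*Proof sketch.* The negative class is a convex polyhedron. The student puts its boundaries on or near the facets, which are far from the teacher's boundaries. Full proofs of all results are in the Supplementary Materials.

## 5. Main Theorems

### 5.1 Any Width

The behavior in Theorem 1(b) is impossible once both signs occur often.

**Theorem 2 (Specialization at Any Width).** *Let $j\in J$ at a junction, and suppose $J\setminus\{j\}$ contains $s$ nodes of each sign. Then every label-consistent student satisfies*
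$$\Delta_j\le C\,\Gamma\,e^{-cs},\qquad \Gamma=\max_{i\in J\cup\{0\}}\frac{\|z_i\|}{|v_j^*|}.$$

*Proof sketch.* Pair $s$ positive nodes with $s$ negative ones. There is a subspace $\Lambda$, inside the boundary of node $j$, on which each pair cancels. It runs along the decision boundary through $2^s$ activation patterns, and the student uses the same function $H_\Lambda$ in all of them. Each pattern compares $H_\Lambda$ with a different threshold, and these thresholds are subset sums. Random subset sums are exponentially dense, so the labels determine $H_\Lambda$ to exponential accuracy in most directions.

If no student node were close to $j$, a spherical average of $H_\Lambda$ would be a polynomial of degree $s$ across the boundary of $j$, whatever the width. Such a polynomial cannot imitate a kink this accurately.

### 5.2 Exact Specialization and Its Limit

Let $T(r)$ be the number of Boolean threshold functions of $r$ variables. It satisfies $T(r)\ge2^{r(r-1)/2}$ (Yajima & Ibaraki, 1965) and $\log_2T(r)=(1+o(1))r^2$ (Zuev, 1989).

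**Theorem 3 (Exact Specialization).** *Consider a junction with $|J|=r\ge2$. Every label-consistent student with $n<T(r-2)$ has $\Delta_j=0$ for all $j\in J$. Moreover, there is one $\alpha>0$ such that, for all $j\in J$,*
$$\sum_{k:\ \mathbf w_k\parallel\mathbf w_j^*}v_k\|\tilde{\mathbf w}_k\|=\alpha\,v_j^*.$$

So the fan-out weights are also recovered, up to a common temperature.

**Theorem 4 (Escape from Specialization).** *Suppose $v_0^*\ne0$ and all teacher boundaries pass through a point $\mathbf x^*$. Put*
$$\chi=\min\Big\{1,\ \frac{|v_0^*|}{\|\mathbf x^*\|\sum_{j\ge1}|v_j^*|}\Big\}.$$
*There are students, label-consistent on $\mathbb R^d$, with*

*(a) $n\le m(2^{m+1}+1)^{m+1}$ and $\Delta_j>0$ for all $j$;*

*(b) $n\le m(2m4^m+1)^{m+1}$ and $\Delta_j\ge\chi/(220\,m^22^m)$ for all $j$.*

**Corollary 1 (Sharp Scales).** *Let $R_0=\mathbb R^d$ and $v_0^*\ne0$. Suppose the $\tilde{\mathbf w}_j^*$ are linearly independent and each sign occurs at least $m/3$ times. As $m\to\infty$:*

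*(a) The least width of a label-consistent student with some $\Delta_j>0$ is $2^{(1+o(1))m^2}$.*

*(b) Suppose the teacher is well scaled, meaning that $1/\chi$ and $(|v_0^*|+\max_{i\ge1}\|z_i\|)/\min_{j\ge1}|v_j^*|$ are polynomially bounded in $m$. Then the supremum of $\max_j\Delta_j$ over all label-consistent students is $2^{-\Theta(m)}$.*

### 5.3 Finite Samples

A student with $N$ parallel nodes can fit any $N$ labels, so a finite-sample theorem must depend on the width.

Let $m\ge3$ and let the $\tilde{\mathbf w}_j^*$ be linearly independent. Complete $z_1,\dots,z_m$ to affine coordinates $z_1,\dots,z_d$. We study node 1 and use node 2 to locate the decision boundary. Put
$$\mathbf u=(z_3,\dots,z_d),\qquad \zeta(\mathbf u)=-a_2\Big(v_0^*+\sum_{i=3}^m a_i\sigma(z_i)\Big).$$
When $\zeta>0$, node 1 bends the decision boundary at $(z_1,z_2)=(0,\zeta)$.

**Assumption 1.** There are $\eta,R\ge1$ and $\kappa,\mu,\tau\in(0,1]$ such that:

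(a) Each coordinate of $\mathbf u$, conditioned on its other coordinates, has density at most $\eta$. Each activation pattern of nodes $3,\dots,m$ has probability at most $\mu$.

(b) With probability at least $\tau$, we have $1\le\zeta\le R$ and $\|\mathbf u\|_\infty\le R$, and the density of $(z_1,z_2)$ given $\mathbf u$ is at least $\kappa$ on $[-1,1]\times[\zeta-1,\zeta+1]$.

**Theorem 5 (Specialization with Polynomially Many Labels).** *Under Assumption 1, let $n\le\tau/(4\mu)$, $0<\epsilon\le1$ and $\Gamma'=(1+\sum_{i=1}^d\|z_i\|)/|v_1^*|$. With probability $1-\delta$ over*
$$N=\tilde{O}\Big(\frac{n^3d^5(\eta R\Gamma')^2}{\kappa\tau^3\epsilon^2}\Big)$$
*independent samples, every width-$n$ student with no training error has $\Delta_1\le\epsilon$. Here $\tilde O$ hides logarithms of these parameters and of $1/\delta$.*

**Remark.** Take standard Gaussian inputs and $f^*=v_0^*+\sum_j a_j\sigma(x_j)$, with $v_0^*$ chosen so that $\mathbb Ef^*=0$. For large $m$, the Berry–Esseen theorem gives $\mathbb P(1\le\zeta\le C)\ge c/\sqrt m$. So we may take $\eta=1$, $\mu=2^{2-m}$, $\kappa=\Omega(1)$, $R=O(\sqrt{\log d})$ and $\tau=\Omega(m^{-1/2})$. Theorem 5 then covers all $n\le c\,2^m/\sqrt m$. By Theorem 1(a), it fails at $n=2^m$ when all $a_j=1$.

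## 6. Discussions

**Opposite signs carry information.** A label compares the logit with a single threshold. When nodes of opposite sign cancel, the same part of the student is compared with exponentially many thresholds. Hard labels then act like a logit given to $\Omega(s)$ bits. Theorem 1(b) shows that this effect can disappear without mixed signs.

**The role of over-realization.** For a 20-node teacher as in Corollary 1, the alignment is exact until the student has at least $T(17)\ge2^{136}$ nodes. At practical widths, a student that misses one of these teacher nodes must also get some labels wrong.

**Dataset matters.** For the positive teacher, any finite dataset can be fitted without specialization at width $2^m$. Yet the full decision boundary forces exact specialization at every width below $T(m-3)$.

## 7. Conclusion and Future Work

For teachers with many fan-out weights of both signs, class labels force two-layer students of any width to specialize with exponential accuracy. Exact specialization ends at width $2^{(1+o(1))m^2}$.

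These are statements about solutions, and we do not show that SGD finds them. The constant $c$ in our proof of Theorem 2 is very small, and the optimal exponent is open. It is also open whether Theorem 5 extends beyond width $2^m$ for mixed signs, and what happens for deeper students.

# Supplementary Materials

## A. Standard Facts

**(F1)** For real $u$, $\ |u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\,\xi^{-2}\,d\xi$.

**(F2)** There is $c_1>0$ such that every polynomial of degree at most $s$, where $s\ge1$, differs from $|t|$ by at least $c_1/s$ somewhere on $[-1,1]$ (Bernstein, 1914).

**(F3)** A polynomial $Q$ of degree $L$ satisfies $\max|Q'|\le L\max|Q|$ on the unit circle (Bernstein's inequality).

**(F4)** Width-$n$ students have VC dimension $D_n=O(nd\log(2nd))$ (Bartlett et al., 2019). With probability $1-\delta$ over $C\mathcal E^{-1}(D_n\log(2/\mathcal E)+\log(1/\delta))$ samples, every student with no training error has error below $\mathcal E$ (Blumer et al., 1989).

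## B. Mathematical Framework

### B.1 Lemma 1

*Proof.* By (1) and the independence of the gradients, $f^*$ takes both signs arbitrarily close to each of its zeros in $U$. Hence so does $f$, and by continuity $f$ vanishes there.

A student boundary that does not contain $\Lambda$ meets it in a proper affine subspace or not at all. Choose a point of $V$ on none of these boundaries. Since $\sigma(u)=(u+|u|)/2$, the function $f-H_\Lambda$ equals an affine function $\lambda$ near that point. Both $f$ and $H_\Lambda$ vanish on $V$, so $\lambda$ vanishes on $\Lambda$. ∎

## C. Simple Example

### C.1 Theorem 1

*Proof.* List the $M=2^m$ functions $v_0^*+\sum_{j\in A}x_j$, for $A\subseteq[m]$, as $q_1,\dots,q_M$. Then $f^*=\max_i q_i$. The squared distance from $\mathbf w_j^*$ to the line spanned by the coefficients of such a function is
$$1-\frac{\mathbb I[j\in A]}{|A|+v_0^{*2}}\ \ge\ \frac12.\tag{2}$$

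(a) Take $f=K\sum_i\sigma(q_i)-1$ with $K$ large enough for the given dataset.

(b) For $t>1$, define
$$\psi(\mathbf x)=\int_0^\infty\prod_{i=1}^M\big(1-\cos(\xi\,t^iq_i(\mathbf x))\big)\frac{d\xi}{\xi^2}.$$
The product expands as $\sum_\nu\phi_\nu\cos(\xi p_\nu)$, where $\nu\in\{0,\pm1\}^M$, $p_\nu=\sum_i\nu_it^iq_i$ and $\sum_\nu\phi_\nu=0$. By (F1), $\psi=-\frac\pi2\sum_\nu\phi_\nu|p_\nu|$, which is a two-layer network.

Clearly $\psi\ge0$, and $\psi>0$ wherever all $q_i\ne0$. Bounding all factors but one by 2 gives $\psi\le\frac\pi4K|q_i|$ for every $i$, where $K=(2t)^M$. In particular $\psi\le\frac\pi4K|f^*|$.

Put $f=K\sum_i\sigma(q_i)-\psi$. If $f^*<0$, then all $q_i<0$ and $f=-\psi<0$. If $f^*>0$, then $f\ge(1-\frac\pi4)Kf^*>0$. So $f$ is label-consistent.

As $t\to\infty$, each $p_\nu$ with $\nu\ne0$ converges after rescaling to one of the $q_i$. By (2), all $\Delta_j\ge1/2$ for large $t$. ∎

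## D. Main Theorems

### D.1 Lemma 2

In the setting of Theorem 2, let $s\ge1$. Negating both networks if necessary, assume $a_j=1$. Choose disjoint pairs $(i^+,i^-)$ in $J\setminus\{j\}$, for $i=1,\dots,s$, with $a_{i^\pm}=\pm1$. Define the independent affine functions
$$t=z_j/2,\qquad y_0=z_0+z_j/2,\qquad y_i=z_{i^+}-z_{i^-}.$$
Let $\Lambda=\{t=0,\ \mathbf y=\mathbf 0\}$, and put $q_A(\mathbf y)=y_0+\sum_{i\in A}y_i$ for $A\subseteq[s]$.

An affine function that vanishes on $\Lambda$ is a linear form in $(t,\mathbf y)$. So $H=H_\Lambda$ is an even, positively homogeneous function of $(t,\mathbf y)$.

**Lemma 2 (Comparison).** *There is $\alpha>0$ such that $h=H/\alpha$ satisfies*
$$\operatorname{sign}\big(h(t,\mathbf y)\pm q_A(\mathbf y)\big)=\operatorname{sign}\big(|t|\pm q_A(\mathbf y)\big)$$
*for all $(t,\mathbf y)\in\mathbb R^{s+2}$, all $A\subseteq[s]$ and both choices of sign.*

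*Proof.* Let $V_A\subseteq\Lambda\cap U$ be the set where $z_{i^-}>0$ for $i\in A$, $z_{i^-}<0$ for $i\notin A$, and $z_l<0$ for all unpaired $l\in J\setminus\{j\}$. It is relatively open, and it is nonempty by independence. Near $V_A$, equation (1) reads $f^*=|t|+q_A$.

Lemma 1 gives a linear form $\lambda_A(t,\mathbf y)$ with
$$\operatorname{sign}(H+\lambda_A)=\operatorname{sign}(|t|+q_A)\tag{3}$$
for small $(t,\mathbf y)$. By homogeneity, (3) holds on all of $\mathbb R^{s+2}$.

On the subspace $t=q_A=0$ we have $H+\lambda_A=0$. Since $H$ is even and $\lambda_A$ is odd, $\lambda_A$ vanishes there. Hence $\lambda_A=\alpha_Aq_A+\gamma_At$. Applying (3) at $\pm(0,\mathbf y)$ with $q_A(\mathbf y)=1$ gives $H+\alpha_A>0>H-\alpha_A$, so $\alpha_A>0$.

Next apply (3) at $(1,\mathbf y)$ when $q_A(\mathbf y)=-1$, and at $(-1,-\mathbf y)$ when $q_A(\mathbf y)=1$. This gives
$$H(1,\mathbf y)=\alpha_A\pm\gamma_A\quad\text{whenever }q_A(\mathbf y)=\pm1.$$
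For $A\ne A'$, the forms $q_A$ and $q_{A'}$ are linearly independent, so they jointly take all four values $(\pm1,\pm1)$. Therefore $\alpha_A\pm\gamma_A=\alpha_{A'}\pm\gamma_{A'}$ for all four choices of signs. It follows that all $\gamma_A=0$ and that all $\alpha_A$ equal one number $\alpha$.

Now (3) is the claim with the plus sign. Evaluating it at $(-t,-\mathbf y)$ gives the minus sign. ∎

### D.2 Lemma 3

The next lemma is a Gaussian version of Lueker's theorem, and the proof follows his covering idea.

**Lemma 3 (Dense Subset Sums).** *There is $c_2>0$ with the following property. Let $g_1,\dots,g_s$ be independent standard Gaussians and let $\ell=e^{-c_2s}$. With probability at least $1-400\ell$, every closed interval of length $\ell$ in $I=[-5,5]$ contains a subset sum of the $g_i$.*

*Proof.* Let $B_0=[0,\ell/2]$ and $B_i=I\cap\big(B_{i-1}\cup(B_{i-1}+g_i)\big)$. Put $P_i=|B_i|/10$ and $O_i=(1-P_i)/P_i$.

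Condition on $g_1,\dots,g_{i-1}$, and write $P=P_{i-1}$ and $X=P_i-P\in[0,P]$. The Gaussian density is bounded below on $[-10,10]$, so for an absolute $c_0\in(0,1)$,
$$\mathbb EX=\frac1{10}\int_{I\setminus B_{i-1}}\mathbb P(u-g_i\in B_{i-1})\,du\ \ge\ c_0P(1-P).$$
Also
$$O_{i-1}-O_i=\frac{X}{P(P+X)}\ge\frac{X}{2P^2}.$$
Thus $\mathbb EO_i\le(1-c_0/2)\,\mathbb EO_{i-1}$, and $\mathbb EO_s\le(20/\ell)e^{-c_0s/2}$.

Every point of $B_s$ lies at most $\ell/2$ to the right of a subset sum. If an interval of length $\ell$ in $I$ contains no subset sum, then its right half misses $B_s$, and so $O_s\ge\ell/20$. By Markov's inequality, this has probability at most $400\ell^{-2}e^{-c_0s/2}$. Take $c_2=c_0/6$. ∎

### D.3 Theorem 2

*Proof.* We always have $\Delta_j\le\|\mathbf w_j^*\|\le\Gamma$, so we may assume that $s$ is large. Dropping one pair if necessary, assume that $s$ is even. Let $D=s+1$, and take $h$ from Lemma 2.

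Let $\mathbf g=(g_0,\dots,g_s)$ be standard Gaussian, so that $\boldsymbol\omega=\mathbf g/\|\mathbf g\|$ is uniform on the unit sphere of $\mathbb R^D$. Define
$$\mathbf y=(\omega_0,\sqrt D\,\omega_1,\dots,\sqrt D\,\omega_s),\qquad \bar h(t)=\mathbb E\,h(t,\mathbf y).$$

**Step 1: $\bar h$ is exponentially close to $|t|$.** Fix $|t|\le1/3$. With $\rho=\sqrt D/\|\mathbf g\|$, we have $q_A=\omega_0+\rho\sum_{i\in A}g_i$.

With probability at least $1-Ce^{-cs}$, the conclusion of Lemma 3 holds and $\rho\in[1/2,2]$. On this event, $u=(|t|-\omega_0)/\rho$ lies in $[-4,4]$, and both $[u-2\ell,u-\ell]$ and $[u+\ell,u+2\ell]$ contain subset sums. So there are $A,A'$ with
$$q_A<|t|<q_{A'}\le q_A+8\ell.$$
By Lemma 2, $q_A<h<q_{A'}$ as well. Hence $\big|h-|t|\big|\le8\ell$.

Off this event we use a crude bound. For every $\boldsymbol\omega$,
$$D\ \ge\ \max_A|q_A|\ \ge\ \max\Big\{|y_0|,\ \tfrac12\sum_{i\ge1}|y_i|\Big\}\ \ge\ \frac1{\sqrt5}\ >\ |t|.$$
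Lemma 2, applied with both signs to a maximizing $A$, gives $|h|<D$. Taking expectations,
$$\big|\bar h(t)-|t|\big|\le\delta:=Ce^{-cs}\qquad\text{for }|t|\le1/3.\tag{4}$$

**Step 2: distant nodes average to a polynomial.** The density of $\omega_0$ is proportional to $(1-u^2)^{(s-2)/2}$ on $[-1,1]$. Since $s$ is even, this is a polynomial of degree $s-2$. The second derivative of $u\mapsto\mathbb E|u+\omega_0|$ is twice this density, so that function is a polynomial of degree $s$ on $[-1,1]$.

Each term of $h$ is a multiple of $|\beta t+\boldsymbol\theta^\top\boldsymbol\omega|$, where
$$\beta t+\theta_0y_0+D^{-1/2}\sum_{i\ge1}\theta_iy_i\tag{5}$$
is the affine function of a student node. We discard nodes for which it is identically zero.

Put $\epsilon=2s\delta/c_1$, which is at most $1/3$ for large $s$. Suppose every term has $\|\boldsymbol\theta\|\ge\epsilon|\beta|$. By rotation invariance,
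$$\mathbb E|\beta t+\boldsymbol\theta^\top\boldsymbol\omega|=\|\boldsymbol\theta\|\ \mathbb E\Big|\frac{\beta t}{\|\boldsymbol\theta\|}+\omega_0\Big|,$$
which is a polynomial of degree at most $s$ on $[-\epsilon,\epsilon]$. Then so is $\bar h$, whatever the number of terms. By (F2) and rescaling, $\bar h$ differs from $|t|$ by at least $c_1\epsilon/s=2\delta$ somewhere on that interval. This contradicts (4).

**Step 3: alignment.** Some node therefore has $\|\boldsymbol\theta\|<\epsilon|\beta|$. Divide (5) by $\beta|v_j^*|/2$. The first term becomes $\mathbf w_j^{*\top}\mathbf x$, and the rest has norm at most
$$\frac{2\epsilon}{|v_j^*|}\Big(\|y_0\|+\max_{i\ge1}\|y_i\|\Big)\le7\epsilon\Gamma.$$
Since $\epsilon\le Ce^{-cs}$, the theorem follows. ∎

### D.4 Theorem 3

*Proof.* Relabel $J=[r]$. Negating both networks if necessary, assume $a_1=-1$. Apply Lemma 1 to $\Lambda=\{z_0=\dots=z_r=0\}$, merge proportional nodes and delete zero terms. By homogeneity we obtain a function
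$$F=\lambda+\sum_{p\in\mathcal P}c_p|p|$$
on $\mathbb R^{r+1}$ with the same sign as $F^*=z_0+\sum_ja_j\sigma(z_j)$ everywhere. Here $\lambda$ is linear, $\mathcal P$ is a set of at most $n$ pairwise non-proportional nonzero linear forms, and all $c_p\ne0$.

Let $\mathbf e_0,\dots,\mathbf e_r$ be the standard basis, and define the rays $\boldsymbol\rho_j^+=\mathbf e_j-a_j\mathbf e_0$ and $\boldsymbol\rho_j^-=-\mathbf e_j$. For $A\subseteq[r]$, let $S_A$ be the cone generated by $\boldsymbol\rho_j^+$ for $j\in A$ and $\boldsymbol\rho_j^-$ for $j\notin A$. It spans the zero set of $q_A=z_0+\sum_{j\in A}a_jz_j$. The zero set of $F^*$ is $S=\bigcup_AS_A$.

**Case 1: some form in $\mathcal P$ has strictly opposite signs on two rays $\boldsymbol\rho,\boldsymbol\rho'$ with different indices.** That form vanishes at a positive combination $\mathbf z^\circ$ of the two rays. Let $\mathcal Q\ne\emptyset$ be the set of $p\in\mathcal P$ with $p(\mathbf z^\circ)=0$ and $p(\boldsymbol\rho)\ne0$, rescaled so that $p(\boldsymbol\rho)=1$. Let $\mathcal A$ be the family of the $2^{r-2}$ sets $A$ for which both rays are generators of $S_A$.

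Fix $p\in\mathcal Q$ and $A\in\mathcal A$. Since $p(\boldsymbol\rho)>0>p(\boldsymbol\rho')$, the kink of $|p|$ crosses the relative interior of $S_A$. But $F=0$ on $S_A$. So some other $p'\in\mathcal P$ has the same zero set as $p$ inside $\{q_A=0\}$. Otherwise, at a generic point of the kink, every other term would be locally linear on $S_A$.

Hence $p'\in\mathcal Q$. After normalization, $p'$ and $p$ agree on $\{q_A=0\}$, so
$$p'=p+\gamma(p,A)\,q_A\qquad\text{with }\gamma(p,A)\ne0.$$
Fix one such $p'$ for each pair $(p,A)$.

Now take any $\mathbf z$ with all $q_A(\mathbf z)\ne0$, and let $p$ maximize $p(\mathbf z)$ over $\mathcal Q$. Then $\gamma(p,A)\,q_A(\mathbf z)<0$ for all $A\in\mathcal A$. Thus $p$ determines the whole pattern $(\operatorname{sign}q_A(\mathbf z))_{A\in\mathcal A}$. As $\mathbf z$ varies, these patterns run through all threshold functions of $r-2$ variables. So $n\ge|\mathcal Q|\ge T(r-2)$, contrary to the hypothesis.

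**Case 2: there is no such form.** Suppose $p\in\mathcal P$ takes both signs on the rays. Then it does so on some pair $\boldsymbol\rho_j^+,\boldsymbol\rho_j^-$ and vanishes on all other rays. Those rays span $\{z_j=0\}$, so $p$ is a multiple of $z_j$.

Every other $p$ can be oriented to be nonnegative on $S$. Then $p(\mathbf e_0)=p(\boldsymbol\rho_1^+)+p(\boldsymbol\rho_1^-)\ge0$. So $|p|=p$ on $\{F^*\ge0\}=S+\mathbb R_{\ge0}\mathbf e_0$. On this set we therefore have
$$F=\alpha z_0+\sum_{j=1}^r\big(\beta_jz_j+\gamma_j\sigma(z_j)\big),\qquad \gamma_j=\frac1{|v_j^*|}\sum_{k:\ \mathbf w_k\parallel\mathbf w_j^*}v_k\|\tilde{\mathbf w}_k\|.$$
Evaluating at $\mathbf e_0$, $\boldsymbol\rho_j^-$ and $\boldsymbol\rho_j^+$ gives $\alpha>0$, $\beta_j=0$ and $\gamma_j=\alpha a_j$. This is the stated identity. Its right side is nonzero, so the sum is nonempty and $\Delta_j=0$. ∎

### D.5 Theorem 4

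*Proof.* Let $M=2^m$, and put $q_A=v_0^*+\sum_{i\in A}a_iz_i$ for $A\subseteq[m]$. At each input, $f^*$ equals one of the $q_A$.

**Construction.** Let $Q$ be a real polynomial of degree $L$ with $Q(0)=1$ and $Q(1)=0$. Put $B=\max_{|Z|=1}|Q(Z)|^2\ge1$ and $\epsilon=1/(mLB^M)$. Expand
$$\Phi(Z_0,\dots,Z_m)=\prod_{A\subseteq[m]}Q\Big(Z_0\prod_{i\in A}Z_i\Big)^2=\sum_\nu\phi_\nu Z^\nu.$$
Then $\phi_{\mathbf 0}=1$. Every other exponent that occurs has $1\le\nu_0\le2LM$ and $0\le\nu_i\le\nu_0$. Define
$$\ell_\nu=\nu_0v_0^*+\sum_{i=1}^m\nu_ia_iz_i,\qquad h_j=\sum_\nu\phi_\nu\,\sigma(z_j+\epsilon\ell_\nu),\qquad f=f^*-\sum_ja_jh_j.$$
The terms with $\nu=\mathbf 0$ cancel the teacher's nodes. What remains is a student with at most $m(2LM+1)^{m+1}$ nodes.

**Labels.** The polynomial $\Phi$ is a square that vanishes at $(1,\dots,1)$. Hence $\sum_\nu\phi_\nu=0$ and $\sum_\nu\phi_\nu\ell_\nu=0$. So $h_j=\frac12\sum_\nu\phi_\nu|z_j+\epsilon\ell_\nu|$, and (F1) gives
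$$h_j=-\frac1\pi\int_0^\infty\operatorname{Re}\Big[e^{\mathrm i\xi z_j}\prod_AQ(e^{\mathrm i\epsilon\xi q_A})^2\Big]\frac{d\xi}{\xi^2}.$$
By (F3) and $Q(1)=0$, we have $|Q(e^{\mathrm iu})|^2\le B\min(1,L^2u^2)$. Use this for a factor with $q_A=f^*$ at the given input, and bound each other factor by $B$:
$$|h_j|\le\frac{B^M}\pi\int_0^\infty\min\big(1,(L\epsilon\xi f^*)^2\big)\frac{d\xi}{\xi^2}=\frac{2B^ML\epsilon}{\pi}|f^*|=\frac{2}{\pi m}|f^*|.$$
Thus $|f-f^*|\le\frac2\pi|f^*|$ everywhere, and $f$ is label-consistent.

**Misalignment.** A student node $p=z_i+\epsilon\ell_\nu$ satisfies
$$p(\mathbf x^*)=\epsilon\nu_0v_0^*,\qquad\|\nabla p\|\le2\nu_0\sum_{l\ge1}|v_l^*|.$$
Suppose the coefficients of $\lambda p$ are at distance $\Delta\le1/2$ from $\mathbf w_j^*$. Then $|\lambda|\,\|\nabla p\|\ge1/2$. Since $\mathbf w_j^{*\top}\mathbf x^*=0$, also $|\lambda p(\mathbf x^*)|\le\Delta\|\mathbf x^*\|$. Together these give $\Delta\ge\epsilon\chi/4$. As $\epsilon\chi/4<1/2$, we conclude that $\Delta_j\ge\epsilon\chi/4$ for all $j$.

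**Choice of $Q$.** For (a), take $Q=1-Z$.

For (b), we need a polynomial with a zero at 1 and maximum modulus close to 1, a problem studied by Lachance et al. (1979). The following choice suffices. Let $L=mM$, $\rho=1-1/M$ and
$$Q(Z)=(1-Z)\,\frac{1-(\rho Z)^L}{1-\rho Z}.$$
On the unit circle,
$$\frac{|1-Z|}{|1-\rho Z|}\le\frac2{1+\rho}\le1+\frac1M,\qquad \rho^L\le e^{-m}\le\frac1M.$$
So $B\le(1+1/M)^4$ and $B^M\le e^4$. Therefore $\epsilon/4\ge1/(220\,m^22^m)$. ∎

### D.6 Corollary 1

*Proof.* Given $j$, choose $i\ne j$ with $a_iv_0^*<0$. By linear independence, there is a point with $z_i=|v_0^*|$ and $z_l=0$ for all other $l\in[m]$. It is a junction of the nodes $[m]\setminus\{i\}$, with $z_0=v_0^*+a_iz_i$.

Theorem 3 applies with $r=m-1$, and Theorem 2 applies with $s\ge m/3-2$. Linear independence also gives a common point $\mathbf x^*$ of all teacher boundaries, so Theorem 4 applies.

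The least width in (a) thus lies between $T(m-3)$ and $m(2^{m+1}+1)^{m+1}$. Both are $2^{(1+o(1))m^2}$. The supremum in (b) lies between $2^{-m}/\mathrm{poly}(m)$ and $\mathrm{poly}(m)\,e^{-cm}$. ∎

### D.7 Theorem 5

*Proof.* Put
$$\epsilon'=\frac{\epsilon}{\Gamma'},\qquad \gamma=\frac{\epsilon'}{6dR},\qquad \rho=\frac{\tau\gamma}{32nd\eta}.$$
We show that a student with $\Delta_1>\epsilon$ has error at least $\mathcal E=\tau\kappa\rho^2/50$. The theorem then follows from (F4).

Let $\mathcal G$ be the event in Assumption 1(b). Given $\mathbf u$, let $\square_{\mathbf u}$ be the square of half-side $\rho$ centered at $(z_1,z_2)=(0,\zeta(\mathbf u))$.

**Step 1: a student boundary rarely meets the square.** Write a nonzero student node as $\beta_0+\sum_{i=1}^d\beta_iz_i$, scaled so that $\max_i|\beta_i|=1$. Since $\Delta_1>\epsilon$, we have $\max_{i\ne1}|\beta_i|\ge\epsilon'$. Its boundary meets $\square_{\mathbf u}$ only if $|\varphi(\mathbf u)|\le2\rho$, where
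$$\varphi(\mathbf u)=\beta_0+\beta_2\zeta(\mathbf u)+\sum_{i\ge3}\beta_iz_i.$$
We have $\partial_i\varphi=\beta_i-\beta_2a_2a_i\,\mathbb I[z_i>0]$ for $3\le i\le m$, and $\partial_i\varphi=\beta_i$ for $i>m$. Call $\mathbf u$ *flat* if all $|\partial_i\varphi|<\gamma$.

Fix all coordinates of $\mathbf u$ except $z_i$. On a half-line where $|\partial_i\varphi|\ge\gamma$, the set $\{|\varphi|\le2\rho\}$ has length at most $4\rho/\gamma$. So the non-flat points with $|\varphi|\le2\rho$ have probability at most $8d\eta\rho/\gamma=\tau/(4n)$.

If the flat points lie in a single activation pattern, their probability is at most $\mu\le\tau/(4n)$. If they occupy two patterns, then $|\beta_2|<2\gamma$ and $|\beta_i|<3\gamma$ for all $i\ge3$. This forces $|\beta_0|\ge\epsilon'$, so on $\mathcal G$,
$$|\varphi|\ge\epsilon'-3\gamma dR=\epsilon'/2>2\rho.$$

In either case, the probability that $\mathcal G$ holds and this boundary meets $\square_{\mathbf u}$ is at most $\tau/(2n)$. By a union bound, with probability at least $\tau/2$ the event $\mathcal G$ holds and the student is affine on $\square_{\mathbf u}$.

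**Step 2: an affine student misses the bend.** On such a square, put $\xi=z_1/\rho$ and $\xi'=a_1a_2(z_2-\zeta)/\rho$. Then $a_1f^*=\rho(\sigma(\xi)+\xi')$.

Shift the three collinear points $(-0.8,\,0.1)$, $(0,\,-0.25)$ and $(0.8,\,-0.6)$ by a common vector in $(-0.1,0.1)^2$. At the shifted points, $\sigma(\xi)+\xi'$ has signs $+,-,+$. An affine classifier must get one of them wrong.

The three sets of shifted points are disjoint, so the misclassified area in $\square_{\mathbf u}$ is at least $0.04\rho^2$. The error is therefore at least $(\tau/2)\cdot\kappa\cdot0.04\rho^2=\mathcal E$. ∎
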